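\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SO}{\operatorname{SO}}
\newcommand{\Spin}{\operatorname{Spin}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MI}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fh}{\mathfrak h}

\title{Least-Area Discontinuity Sets for Global Attitude Controls on $\SO(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

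\begin{document}
\maketitle

\begin{abstract}
This paper studies how small the discontinuity set of a global attitude controller can be made. The topological obstruction on the rotation group can be bypassed with a torque that is continuous in time, but the maneuver must then depend discontinuously on the initial attitude. For a fully actuated rigid body in $\RR^n$, we show that the least area of the set where this occurs, per unit volume of $\SO(n)$ with its standard metric, lies between $(n-1)/(4\sqrt\pi)$ and $(n-\frac12)/(4\sqrt\pi)$, and that it is attained by a globally exponentially stable controller. The usual choice, the set of half-turns, has area $(n-1)/(2\pi)$ and is optimal only for $n\le3$. The least area is found exactly for $n=2,3,4,7,8$, where optimal controllers are built from the complex numbers, the quaternions and the octonions. These are shown to be the only dimensions in which the underlying integral-geometric lower bound is attained.
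\end{abstract}

\section{Introduction}

No continuous time-invariant feedback makes an attitude of a rigid body globally asymptotically stable~\cite{BhaBer}. Smooth controllers therefore give up a set of initial conditions of measure zero~\cite{Kod}, whereas hybrid controllers recover that set by switching during the maneuver~\cite{MayTee,WanTay}.

Lee, Chang and Eun~\cite{LCE} proposed a third approach. They read off the axis and the angle of the initial attitude error, shift the reference about that axis, and let the shift decay. The torque is then continuous in time, and the discontinuity is moved to the initial condition. On the conjugacy class of half-turns, an arbitrarily small change of the initial attitude reverses the direction of the whole maneuver. They also suggest extending the construction to other Lie groups.

As the decision is made once, from one measurement, the size of this set matters. For a smooth hypersurface, the probability that a uniformly distributed initial error lies within $\epsilon$ of it is, to first order, $2\epsilon$ times its area per unit volume. This leads to the question of this paper. What is the least area of the discontinuity set on $\SO(n)$, and do the half-turns achieve it?

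Earlier studies of unavoidable discontinuities in control concern their topology, such as the number of continuous rules that a motion planner needs~\cite{Far}, or the homology of the set where a feedback jumps~\cite{Bar}. Our question turns out to be that of finding the least hypersurface in the nonzero modulo 2 homology class of $\SO(n)$. For $n=2$ it is trivial. For $n=3$ the group is a real projective space, and the minimality of projective hyperplanes is classical~\cite{Ber}. For $n=4$ the value can be deduced from Barthe's theorem on halves of products of spheres~\cite{Barthe}. Integral geometry and calibrations have produced other minimizing cycles in Grassmannians and compact Lie groups~\cite{Le,Liu}, and on flat tori it is known that a random construction has far less area than the cut locus~\cite{KORW}. We know of no earlier solution on $\SO(n)$ for any $n\ge5$, either exact or asymptotic.

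Let $a_n$ be the least area per unit volume. We prove that
\begin{equation}\label{eqn:L}
a_n\ \ge\ L_n:=\frac{\sqrt{\lfloor n/2\rfloor}}{2\sqrt\pi}\,
\frac{\Gamma(\lceil n/2\rceil)}{\Gamma(\lceil n/2\rceil-\frac12)},
\end{equation}
with equality if and only if $n\in\{2,3,4,7,8\}$. In every dimension we locate $a_n$ in an interval of length $1/(8\sqrt\pi)<0.071$, while $a_n$ itself grows like $n/(4\sqrt\pi)$. It follows that the half-turns used in~\cite{LCE} are optimal on $\SO(3)$, but that their analogue is not optimal in any higher dimension. The best area is smaller by a factor that tends to $\sqrt\pi/2$. The exact value of $a_n$ for $n=5$, $n=6$ and $n\ge9$ is not determined here.

The lower bound is an averaging argument of Crofton type, and the general upper bound uses the mean nodal area of a random eigenfunction, as in~\cite{Berard}. Both techniques are classical. They nearly agree here because a linear function on the spin group changes sign exactly once over each full turn in a plane. The dimensions of equality are singled out by the Codazzi equation.

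Section~\ref{sec:PF} formulates the problem. Section~\ref{sec:LB} reduces it to a perimeter problem and proves the lower bound. Tracking strategies are constructed in Section~\ref{sec:TS}, and the case of equality is settled in Section~\ref{sec:EQ}, after which numerical values are given.

\section{Problem Formulation}\label{sec:PF}

\subsection{Mathematical Preliminaries}

Throughout, $n\ge2$ and
\[
k=\lfloor n/2\rfloor,\quad \ell=\lceil n/2\rceil,\quad m=2\ell-1,
\]
so that $d=\dim\SO(n)=n(n-1)/2=km$. The group carries the bi-invariant metric given on $\so(n)$ by $\langle X,Y\rangle=\frac12\operatorname{tr}(X^TY)$. Tangent vectors are identified with elements of $\so(n)$ by left translation.

For $u,v\in\RR^n$ let $u\wedge v=vu^T-uv^T$, so that $\langle X,u\wedge v\rangle=v^TXu$. Such elements are called \emph{simple}. If $u,v$ are orthonormal, then $|u\wedge v|=1$ and $\exp(\theta\,u\wedge v)$ rotates their plane by $\theta$. Any $X\in\so(n)$ can be written as
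\begin{equation}\label{eqn:normalform}
X=\sum_{i=1}^k s_i\,u_{2i-1}\wedge u_{2i},\qquad s_i\ge0,
\end{equation}
with orthonormal $u_1,\dots,u_{2k}$, and $|X|^2=\sum s_i^2$. We call $X$ \emph{balanced} if $s_1=\dots=s_k$. The set of \emph{half-turns} is
\[
H=\{x\in\SO(n)\mid \det(I+x)=0\}.
\]

Next, we recall the spin group~\cite{LawMic}. The Clifford algebra $\Cl_n$ is generated by anticommuting elements $e_1,\dots,e_n$ with $e_a^2=-1$, and its monomials are taken as an orthonormal basis. The group $\Spin(n)$ lies in the unit sphere of the even part $\Cl_n^0$, on which it acts orthogonally by multiplication. There is a double cover $\pr:\Spin(n)\to\SO(n)$ with fibers $\{q,-q\}$. We lift the metric, and write $\mu$ for the normalized volume and $\Exp$ for the exponential map of $\Spin(n)$. For a unit simple element $\xi=u\wedge v$ with $u,v$ orthonormal,
\begin{equation}\label{eqn:Exp}
\Exp(\theta\xi)=\cos\tfrac\theta2+\sin\tfrac\theta2\;uv .
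\end{equation}
In particular, $\Exp(2\pi\xi)=-1$.

For a subset $J$ of either group, $\area(J)$ denotes its Hausdorff measure $\HH^{d-1}(J)$ divided by the volume of that group. Hence $\area(\pr^{-1}J)=\area(J)$.

If $A\subset\Spin(n)$ has finite perimeter, with reduced boundary $\partial^*A$ and unit normal $\nu$, define $\per(A)=\area(\partial^*A)$ and
\[
F_A(\xi)=\frac1{\vol\Spin(n)}\int_{\partial^*A}|\langle\nu,\xi\rangle|\,d\HH^{d-1}.
\]
This is the total variation of the derivative of $1_A$ along the left-invariant field $\xi$, whose flow preserves $\mu$. Therefore
\begin{equation}\label{eqn:BV}
\int|1_A(q\Exp(\theta\xi))-1_A(q)|\,d\mu(q)\le\theta F_A(\xi)
\end{equation}
for $\theta>0$, and the left side divided by $\theta$ tends to $F_A(\xi)$ as $\theta\to0$. A set with $\area(\partial A)<\infty$ has finite perimeter, and $\per(A)\le\area(\partial A)$. See~\cite[Ch.~3]{AFP} for these standard facts.

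Finally, let
\[
\kappa_r=\sqrt2\,\Gamma(\tfrac{r+1}2)/\Gamma(\tfrac r2)
\]
be the mean length of a standard Gaussian vector in $\RR^r$. Then $\kappa_r\kappa_{r+1}=r$, and the projection of a uniform unit vector of $\RR^r$ onto $s$ coordinates has mean length $\kappa_s/\kappa_r$. Also,
\begin{equation}\label{eqn:kappa}
\sqrt{r-\tfrac12}<\kappa_r<\sqrt r .
\end{equation}
The upper bound is Jensen's inequality. For the lower bound, $\kappa_r^2/(r-\frac12)$ tends to one, and it is multiplied by $1-1/(2r^3+3r^2)<1$ when $r$ is replaced by $r+2$. In this notation the constant in (\ref{eqn:L}) is
\begin{equation}\label{eqn:Lk}
L_n=\frac{\sqrt k\,\kappa_m}{\sqrt{8\pi}} .
\end{equation}

\subsection{Attitude Dynamics and Control Objective}

A fully actuated rigid body in $\RR^n$ is governed by
\begin{equation}\label{eqn:dyn}
\dot R=R\Omega,\qquad \MI\dot\Omega=[\MI\Omega,\Omega]+\tau,
\end{equation}
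where $R\in\SO(n)$, $\Omega,\tau\in\so(n)$, and $\MI$ is a positive-definite operator on $\so(n)$. For $n=3$ these are the usual equations. Given a smooth reference with $\dot R_d=R_d\Omega_d$, define the errors
\[
E=RR_d^T,\qquad e_\Omega=\Omega-\Omega_d .
\]

A \emph{tracking strategy} is any rule that assigns to each initial state a motion on $[0,\infty)$ with $R(t)$ continuous. It may be static, dynamic or hybrid, and it may use the initial state. If a controller admits several motions, one of them is selected. Fix $\Omega(0)$, and let $E_x(t)$ be the error curve with $E_x(0)=x$. A point $x\in\SO(n)$ is \emph{regular} if $E_y(t)\to I$ as $t\to\infty$ for all $y$ in a neighborhood of $x$, and
\[
\lim_{y\to x}\ \sup_{t\ge0}\ \dist(E_y(t),E_x(t))=0 .
\]
The remaining points form the \emph{exceptional set} $J$. For a globally convergent strategy, $J$ is the set where the maneuver depends discontinuously on the initial attitude. For an almost global one, it also contains the attitudes that fail to converge.

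We wish to minimize $\area(J)$. The lower bounds will hold for all strategies. The upper bounds will be achieved by strategies whose torque is continuous in time and which are \emph{globally exponentially stable}, in the sense that for some $c,\gamma>0$ and all initial states,
\begin{multline}\label{eqn:GES}
\dist(E(t),I)+|e_\Omega(t)|\\
\le c\,\big(\dist(E(0),I)+|e_\Omega(0)|\big)\,e^{-\gamma t/2}.
\end{multline}

\section{Exceptional Sets of Tracking Strategies}\label{sec:LB}

\subsection{Reduction to a Perimeter Problem}

Call a measurable set $A\subset\Spin(n)$ a \emph{half} if $-A$ is its complement up to a null set. A half selects one of the two lifts of almost every attitude.

\begin{lemma}\label{lem:half}
For any strategy with $\area(J)<\infty$, there is a half $A$ with $\per(A)\le\area(J)$.
\end{lemma}

\begin{proof}
If $E_x(t)\to I$, lift $E_x$ to the curve in $\Spin(n)$ that tends to $1$, and let $\sigma(x)$ be its initial point. For other $x$, let $\sigma(x)$ be either lift. Put $A=\sigma(\SO(n))$, whose complement is $-A$.

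Let $x$ be regular and let $y$ be close to $x$. Then $E_y$ is uniformly close to $E_x$, so it has a lift uniformly close to the chosen lift of $E_x$. That lift tends to $1$, as the alternative $-1$ is too far away. Hence $\sigma$ is continuous at $x$, and $\sigma(x)$ and $-\sigma(x)$ are interior to $A$ and $-A$, respectively. This shows $\partial A\subset\pr^{-1}J$. In particular $\partial A$ is null, $A$ is measurable, and $\per(A)\le\area(J)$.
\end{proof}

The converse uses the shifted reference of~\cite{LCE}, with two changes. The shift is computed from a prescribed lift, so its angles may exceed $\pi$, and it also absorbs the initial angular velocity.

\begin{lemma}\label{lem:realize}
Let $A\subset\Spin(n)$ be a nonempty open set disjoint from $-A$, and let $\Sigma$ be the complement of $A\cup(-A)$. There is a strategy with torque continuous in time that satisfies (\ref{eqn:GES}), and for which $\area(J)\le\area(\Sigma)$ for every $\Omega(0)$.
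\end{lemma}

\begin{proof}
After a left translation, we may assume $1\in A$. Given $x=E(0)$, take its lift in $A$ if there is one, and either lift otherwise. Let $X(x)$ be an element of least norm whose image under $\Exp$ is that lift. For $\gamma>0$, define
\begin{align*}
W&=R_d(0)e_\Omega(0)R_d(0)^T+\gamma X,\\
Q(t)&=\exp(e^{-\gamma t}X)\exp(te^{-\gamma t}W),\\
\tilde R_d&=QR_d,\qquad \tilde\Omega_d=\Omega_d+R_d^TQ^T\dot QR_d .
\end{align*}
Then $\dot{\tilde R}_d=\tilde R_d\tilde\Omega_d$, and $(\tilde R_d,\tilde\Omega_d)=(R,\Omega)$ at $t=0$. Apply the tracking law of~\cite{LCE},
\[
\tau=-[\MI\Omega,\Omega]+\MI\big(-k_R\tilde e_R-k_\Omega\tilde e_\Omega+[\Omega,\tilde\Omega_d]+\dot{\tilde\Omega}_d\big),
\]
with $k_R,k_\Omega>0$, $\tilde e_R=\frac12(\tilde R_d^TR-R^T\tilde R_d)$ and $\tilde e_\Omega=\Omega-\tilde\Omega_d$. The shifted reference solves the closed-loop equations, so $E=Q$ by uniqueness. Consequently,
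\begin{align*}
\dist(E(t),I)&\le(|X|+t|W|)\,e^{-\gamma t},\\
|e_\Omega(t)|&\le(\gamma|X|+|1-\gamma t|\,|W|)\,e^{-\gamma t}.
\end{align*}
The map $X$ is bounded, and it is the principal logarithm near $I$. Thus $|X(x)|\le c_0\dist(x,I)$ for some $c_0$, which gives (\ref{eqn:GES}).

The curve $Q$ depends continuously on $X$, uniformly in $t$. Therefore $J$ is contained in the image under $\pr$ of $\Sigma\cup(A\cap C)$, where $C$ is the cut locus of $1$ in $\Spin(n)$. If $n=2$, then $C=\{-1\}$ misses $A$. If $n\ge3$, the group is simply connected, so $C$ consists of conjugate points~\cite{Cri}. These are singular elements of the group, and the singular elements lie in finitely many smooth images of manifolds of dimension $d-3$~\cite[Ch.~VII]{Hel}. In both cases $\area(A\cap C)=0$.
\end{proof}

Define
\[
a_n=\inf\{\per(A)\mid A\text{ is a half}\}.
\]
It is finite, since $\{q\mid\langle q,1\rangle>0\}$ is a half with algebraic boundary. Halves are closed under $L^1$ convergence, so the infimum is attained, by compactness and lower semicontinuity.

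A minimizing half minimizes perimeter in every small ball, because a modification there can be mirrored in the opposite ball. By the regularity theorem for perimeter minimizers~\cite{Sim,Mor}, it can be chosen open, so that $A$, $-A$ and $\partial A$ partition $\Spin(n)$. Moreover, outside a closed set of dimension at most $d-8$, the boundary is a smooth hypersurface with $A$ on one side and $-A$ on the other. In particular, $\area(\partial A)=a_n$. The two lemmas now give the following.

\begin{theorem}\label{thm:reduction}
Every tracking strategy satisfies $\area(J)\ge a_n$, for every initial angular velocity. Equality is attained, for all initial angular velocities, by a globally exponentially stable strategy whose torque is continuous in time.
\end{theorem}

Thus the least area does not depend on the inertia or on the reference, and switching in time cannot reduce it.

\subsection{Lower Bound}

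For $X\in\so(n)$, let $\varphi(X)=\EE|\langle X,\xi\rangle|$, where $\xi=u\wedge v$ and $(u,v)$ is a uniformly distributed orthonormal pair.

\begin{lemma}\label{lem:phi}
Let $|X|=1$. Then $\varphi(X)\le 1/(2\pi L_n)$, with equality if and only if $X$ is balanced. If $X$ is simple, then $\varphi(X)=1/(n-1)$.
\end{lemma}

\begin{proof}
Given $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$, and $Xu\in u^\perp$. Using (\ref{eqn:normalform}),
\[
\varphi(X)=\frac{\kappa_1}{\kappa_{n-1}}\,\EE|Xu|
=\frac{\kappa_1}{\kappa_{n-1}}\,\EE\Big(\sum_{i=1}^k s_i^2r_i\Big)^{1/2},
\]
where $r_i$ is the squared length of the projection of $u$ onto the $i$-th plane. This is a symmetric and strictly concave function of $(s_1^2,\dots,s_k^2)$ on the simplex $\sum s_i^2=1$. Its unique maximum is at $s_i^2=1/k$, where it equals
\[
\frac{\kappa_1}{\kappa_{n-1}}\frac{\kappa_{2k}}{\sqrt k\,\kappa_n}=\frac{\kappa_1}{\sqrt k\,\kappa_m}=\frac1{2\pi L_n}.
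\]
For simple $X$ it equals $\kappa_1\kappa_2/(\kappa_{n-1}\kappa_n)=1/(n-1)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $n\ge2$, $a_n\ge L_n$.
\end{theorem}

\begin{proof}
Let $A$ be a half of finite perimeter and let $\xi$ be a unit simple element. Since $\Exp(2\pi\xi)=-1$, the left side of (\ref{eqn:BV}) equals one at $\theta=2\pi$. Hence
\begin{equation}\label{eqn:flux}
F_A(\xi)\ge\frac1{2\pi}.
\end{equation}
Averaging over $\xi$ and applying Lemma~\ref{lem:phi},
\begin{equation}\label{eqn:avg}
\frac1{2\pi}\le\frac1{\vol\Spin(n)}\int_{\partial^*A}\varphi(\nu)\,d\HH^{d-1}\le\frac{\per(A)}{2\pi L_n}.
\end{equation}
This is the claim.
\end{proof}

The proof indicates what a good exceptional set looks like. It should be crossed only once during a full turn in any plane, and its normal should be as close to balanced as possible. The half-turns have the first property, but their normal is simple.

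\section{Tracking Strategies}\label{sec:TS}

Each strategy below is obtained from Lemma~\ref{lem:realize} with $A=\{f>0\}$, where $f$ is a linear function on $\Cl_n^0$. In other words, the direction of the maneuver is decided by the sign of one linear function of the lifted initial error.

\subsection{Conjugacy Class Strategy}

Call a strategy \emph{equivariant} if, when $e_\Omega(0)=0$,
\[
E_{UxU^T}(t)=UE_x(t)U^T
\]
for all $U\in\operatorname{O}(n)$, $x\notin H$ and $t\ge0$. This describes rules that use only the angles and planes of the initial error, such as the shift in~\cite{LCE} when its size is chosen from the initial angle.

\begin{theorem}\label{thm:conj}
For $e_\Omega(0)=0$, the exceptional set of any equivariant strategy contains $H$. The least area among equivariant strategies is
\[
\area(H)=\frac{n-1}{2\pi}.
\]
\end{theorem}

\begin{proof}
Suppose that $x\in H$ is regular. Choose a unit vector $u$ with $xu=-u$, and let $U=I-2uu^T$, which commutes with $x$. Take $y_i\to x$ with $y_i\notin H$. Then $Uy_iU^T\to x$ as well, so $E_x(t)$ commutes with $U$ for all $t$. Hence $E_x(t)u=\pm u$. The sign is negative at $t=0$ and positive for large $t$, which contradicts continuity. Thus $H\subset J$.

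Next, let $f(q)=\langle q,1\rangle$ and $A=\{f>0\}$. The function $f$ is invariant under conjugation. On the standard maximal torus, with angles $\theta_i$, it equals $\prod_i\cos(\theta_i/2)$. So its zero set is $\pr^{-1}H$. In Lemma~\ref{lem:realize}, $X(x)$ is then the principal logarithm for $x\notin H$, and the strategy is equivariant with $\area(J)=\area(H)$.

It remains to compute this area. Rotations whose eigenvalue $-1$ has multiplicity at least four form a set of dimension at most $d-6$, and can be ignored. At a point of the torus, $\nabla f$ is fixed by conjugation with the torus, so it is tangent to the torus. If exactly one angle equals $\pi$ modulo $2\pi$, the product formula shows that $\nabla f$ is nonzero and simple. Hence $\per(A)=\area(H)$, and $\varphi(\nu)=1/(n-1)$ almost everywhere on the boundary.

Let $\xi$ be unit and simple. By (\ref{eqn:Exp}), the function $\theta\mapsto f(q\Exp(\theta\xi))$ is a nonzero sinusoid of period $4\pi$ whenever $f(q)\ne0$. Averaging along these circles, the left side of (\ref{eqn:BV}) equals $\theta/(2\pi)$ for $0\le\theta\le2\pi$. Thus $F_A(\xi)=1/(2\pi)$. Averaging over $\xi$ gives $\area(H)/(n-1)=1/(2\pi)$.
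\end{proof}

\subsection{Division Algebra Strategies}

Let $n\in\{2,3,4,7,8\}$, so that $m\in\{1,3,7\}$ and $n\in\{m,m+1\}$. Left multiplication by the imaginary units of the complex numbers, the quaternions or the octonions gives $m$ anticommuting orthogonal complex structures on $\RR^{m+1}$. Let $e_ae_{m+1}$ act by the $a$-th of them. This makes $\RR^{m+1}$ a module over $\Cl^0_{m+1}\cong\Cl_m$, and hence over $\Cl_n^0$, on which $\Spin(n)$ acts orthogonally~\cite{LawMic}. Fix a unit vector $s\in\RR^{m+1}$, and put
\begin{equation}\label{eqn:f}
f(q)=\langle qs,s\rangle .
\end{equation}

\begin{theorem}\label{thm:div}
For $n\in\{2,3,4,7,8\}$, the zero set of (\ref{eqn:f}) is a smooth hypersurface of area $L_n$. Consequently $a_n=L_n$, and the corresponding strategy is optimal.
\end{theorem}

\begin{proof}
Let $s,s'\in\RR^{m+1}$ be any orthonormal vectors. For fixed $b$, the $m$ operators $e_ae_b$ with $a\le m+1$ and $a\ne b$ are anticommuting orthogonal complex structures. So the vectors $e_ae_bs$ form an orthonormal basis of $s^\perp$, and
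\begin{equation}\label{eqn:row}
\sum_{a\ne b}\langle e_ae_bs,s'\rangle^2=1 .
\end{equation}
Summing over $b$, the sum over all pairs $a<b\le m+1$ is $(m+1)/2$. If $n=m$, subtract (\ref{eqn:row}) with $b=m+1$. In both cases,
\begin{equation}\label{eqn:sum}
\sum_{a<b\le n}\langle e_ae_bs,s'\rangle^2=k .
\end{equation}

It follows that the vectors $e_ae_bs$ with $a<b\le n$ span $s^\perp$. Thus the orbit of $s$ is open and closed in the unit sphere, and $qs$ is uniformly distributed on that sphere under $\mu$. The density of $f$ at zero is therefore $\kappa_m/\sqrt{2\pi}$.

By (\ref{eqn:Exp}), the derivative of $f$ along $e_a\wedge e_b$ is $\frac12\langle e_ae_bs,q^{-1}s\rangle$. Where $f=0$, the vector $s'=q^{-1}s$ is orthogonal to $s$, so $|\nabla f|=\sqrt k/2$ by (\ref{eqn:sum}). Hence zero is a regular value, and the coarea formula gives
\[
\area\{f=0\}=\frac{\sqrt k}2\,\frac{\kappa_m}{\sqrt{2\pi}}=L_n .
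\]
Optimality follows from Lemma~\ref{lem:realize} and Theorems~\ref{thm:reduction} and~\ref{thm:lower}.
\end{proof}

\subsection{Strategies in Arbitrary Dimension}

In other dimensions, a random linear function is nearly optimal.

\begin{theorem}\label{thm:all}
For every $n\ge2$,
\[
\frac{n-1}{4\sqrt\pi}<L_n\le a_n\le\frac{\kappa_d}{\sqrt{8\pi}}<\frac{\sqrt{n(n-1)}}{4\sqrt\pi}<\frac{n-\frac12}{4\sqrt\pi}.
\]
\end{theorem}

\begin{proof}
Let $z$ be a standard Gaussian vector in $\Cl_n^0$, and let $f(q)=\langle q,z\rangle$. By parametric transversality, zero is a regular value of $f$ on $\Spin(n)$ for almost every $z$. Then $\{f>0\}$ is a half, and by the coarea formula its perimeter is
\[
\area\{f=0\}=\lim_{\epsilon\to0}\frac1{2\epsilon}\int_{|f|<\epsilon}|\nabla f|\,d\mu .
\]
For fixed $q$, the $d+1$ elements $q$ and $qe_ae_b$, $a<b$, are orthonormal. By (\ref{eqn:Exp}), $f(q)$ and the $d$ components of $2\nabla f(q)$ are thus independent standard normal variables. Fatou's lemma yields
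\[
\EE\area\{f=0\}\le\frac1{\sqrt{2\pi}}\,\frac{\kappa_d}2 ,
\]
so some $z$ achieves this bound. The remaining upper bounds follow from $\kappa_d<\sqrt d$. Finally, by (\ref{eqn:kappa}) and (\ref{eqn:Lk}),
\[
16\pi L_n^2>2k(m-\tfrac12)=2d-k\ge n(n-\tfrac32)\ge(n-1)^2 .
\]
Together with Theorem~\ref{thm:lower}, this completes the proof.
\end{proof}

\begin{corollary}\label{cor:half}
The half-turns have least area if and only if $n\le3$. Furthermore, $a_n/\area(H)\to\sqrt\pi/2$ as $n\to\infty$.
\end{corollary}

\begin{proof}
For $n=2,3$, we have $L_n=(n-1)/(2\pi)$. For $n=4$, $a_4=\sqrt2/\pi<3/(2\pi)$. For $n\ge5$, we have $n/(n-1)\le5/4<4/\pi$, which is equivalent to $\sqrt{n(n-1)}/(4\sqrt\pi)<(n-1)/(2\pi)$ in its outer terms. The limit follows from Theorems~\ref{thm:conj} and~\ref{thm:all}.
\end{proof}

By Theorem~\ref{thm:conj}, an optimal strategy for $n\ge4$ cannot be equivariant.

\section{Dimensions of Equality}\label{sec:EQ}

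We now show that Theorem~\ref{thm:div} has no analogue in any other dimension, even if the half is not defined by a linear function. For a hypersurface $\Sigma$ with unit normal $\nu$, let $SX=\nabla_X\nu$ be its shape operator, which is symmetric.

\begin{lemma}\label{lem:equality}
Suppose $a_n=L_n$, and let $\Sigma$ be the smooth part of the boundary of a minimizing half. At every point of $\Sigma$,
\begin{itemize}
\item[(i)] $\nu$ is balanced;
\item[(ii)] $\langle S\xi,\xi\rangle=0$ for every simple $\xi$ tangent to $\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Both inequalities in (\ref{eqn:avg}) are equalities. By Lemma~\ref{lem:phi} and continuity, the second gives (i). By (\ref{eqn:flux}) and the continuity of $F_A$, the first gives $F_A(\xi)=1/(2\pi)$ for every unit simple $\xi$.

Fix such a $\xi$ and $\delta\in(0,\pi)$. Let $V(q)$ be the number of changes in the sequence of values of $1_A(q\Exp(\theta\xi))$ at $\theta=0,\delta,2\delta,2\pi$. Since $A$ is a half, $V\ge1$ almost everywhere. By (\ref{eqn:BV}), $\int V\,d\mu\le2\pi F_A(\xi)=1$. Hence $V=1$ almost everywhere.

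Suppose that $\xi$ is tangent at $p\in\Sigma$ and $\langle S\xi,\xi\rangle\ne0$. The curve $p\Exp(\theta\xi)$ is a geodesic, so for small $\delta$ the two points $p\Exp(\pm\delta\xi)$ lie strictly on the same side of $\Sigma$. For every $p'$ close to $p$ on the opposite side, the points $p'\Exp(\pm\delta\xi)$ still lie on the first side. Then $V(p'\Exp(-\delta\xi))\ge2$ for a nonempty open set of $p'$, which is a contradiction.
\end{proof}

The obstruction to these two properties is local.

\begin{lemma}\label{lem:rigid}
If $\Spin(n)$ contains a nonempty smooth hypersurface $\Sigma$ satisfying (i) and (ii), then $n\in\{2,3,4,7,8\}$.
\end{lemma}

\begin{proof}
Assume $n\ge5$. For a bi-invariant metric, the curvature is $\mathrm{Rm}(X,Y)Z=-\frac14[[X,Y],Z]$, and parallel transport acts on $\so(n)$ by conjugations. Thus it preserves brackets, simple elements and balanced elements.

\emph{Step 1: the kernel of $S$.} By (i), $j=\sqrt k\,\nu$ is an orthogonal complex structure on a subspace $P\cong\CC^k$ of $\RR^n$. If $n$ is odd, it also annihilates a unit vector $e_0\perp P$. The kernel of $\ad_\nu$ is $\mathfrak u(k)=\RR\nu\oplus\fh$, where $\fh=\mathfrak{su}(k)$. With $\fm=[\so(n),\nu]$, the tangent space of $\Sigma$ is the orthogonal sum $\fh\oplus\fm$. The restriction $N=\ad_\nu|_{\fm}$ is skew and invertible.

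In a parallel frame along a curve in $\Sigma$, the normal stays in one adjoint orbit. Therefore $S$ takes values in $\fm$. Being symmetric, it vanishes on $\fh$.

\emph{Step 2: the Codazzi equation.} Let $Y$ be a local section of the bundle $\fh$, and put $T=N^{-1}\ad_Y$ on $\fm$. It is symmetric and commutes with $N$. Differentiating $[Y,\nu]=0$ along a tangent vector $X$ gives $[\nu,\nabla_XY]=[Y,SX]$. So the $\fm$-component of $\nabla_XY$ is $TSX$. Since $SY=0$, the covariant derivative of $S$ on $\Sigma$ satisfies
\[
(\nabla_XS)Y=-STSX .
\]
The Codazzi equation $(\nabla_YS)X-(\nabla_XS)Y=\mathrm{Rm}(Y,X)\nu$ now reads
\begin{equation}\label{eqn:codazzi}
(\nabla_YS)X=-STSX+\tfrac14\ad_\nu\ad_YX .
\end{equation}

Along an integral curve of $Y$, the normal is parallel. Hence the parallel transport of a simple tangent vector $\xi$ remains simple and tangent, and (ii) implies $\langle(\nabla_YS)\xi,\xi\rangle=0$. Let $B$ be the $\fm$-component of $\xi$. From (ii) and (\ref{eqn:codazzi}),
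\begin{gather}
\langle SB,B\rangle=0,\label{eqn:Q1}\\
\langle TSB,SB\rangle=-\tfrac14\langle TNB,NB\rangle .\label{eqn:Q2}
\end{gather}

\emph{Step 3: complex coordinates.} Identify $\CC^\ell$ with $P$ if $n$ is even, and with $P\oplus\CC e_0$ if $n$ is odd, so that $\RR^n\subset\CC^\ell$. The real-linear map
\[
\Psi:\so(n)\to\Lambda^2\CC^\ell,\qquad u\wedge v\mapsto u\wedge_{\CC}v,
\]
is onto and $\operatorname{U}(k)$-equivariant. Its kernel is $\mathfrak u(k)$, which is spanned by the elements $u\wedge v+ju\wedge jv$ with $u,v\in P$. We use it to identify $\fm$ with $\Lambda^2\CC^\ell$.

The operator $\ad_j$ is then multiplication by $2i$ on $\Lambda^2P$ and by $i$ on $e_0\wedge P$. These two summands are orthogonal, so multiplication by $i$ preserves the inner product of $\fm$. Both $N$ and $T$ are complex-linear.

Every decomposable $B\ne0$ in $\Lambda^2\CC^\ell$ is the image of a simple tangent vector. Indeed, its complex plane meets $P$, so $B=u\wedge_\CC v$ with $v\in P$ and $u$ Hermitian-orthogonal to $v$. Multiplying $u$ and $v$ by opposite phases, we can make the $e_0$-component of $u$ real. Then $u,v\in\RR^n$ and $\langle\nu,u\wedge v\rangle=v^T\nu u=0$. Thus (\ref{eqn:Q1}) and (\ref{eqn:Q2}) hold for all decomposable $B$.

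A Hermitian form $h$ on $\Lambda^2\CC^\ell$ with $h(B,B)=0$ for all decomposable $B$ is zero. This is because $h(u\wedge_\CC v,u'\wedge_\CC v')$ is holomorphic in $(u,v)$, antiholomorphic in $(u',v')$, and zero on the diagonal, so that it vanishes identically.

Apply this first to $\langle SB,B\rangle+\langle S(iB),iB\rangle$. It follows that $Si=-iS$ on $\fm$. Both sides of (\ref{eqn:Q2}) are therefore Hermitian forms in $B$, and a second application shows that (\ref{eqn:Q2}) holds for all $B\in\fm$.

\emph{Step 4: counting signs.} Choose $Y$ to equal $i\operatorname{diag}(y_1,\dots,y_k)$ at the point considered, with
\[
y_1=k-1,\qquad y_2=\dots=y_k=-1,
\]
and set $y_\ell=0$ if $n$ is odd. On the coordinate lines of $\Lambda^2\CC^\ell$, the eigenvalues of $T$ are positive multiples of $y_a+y_b$, $a<b\le\ell$. In particular, $T\ne0$.

If $n=5$ or $n=6$, then $\ell=3$ and every element of $\Lambda^2\CC^3$ is decomposable. So $S=0$ by (\ref{eqn:Q1}), and then $T=0$ by (\ref{eqn:Q2}), a contradiction.

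If $n\ge7$, then $T$ has $\ell-1$ positive and $\binom{\ell-1}2$ negative eigenvalues over $\CC$. As $N$ is invertible, the right side of (\ref{eqn:Q2}) is positive-definite on a complex subspace of dimension $\binom{\ell-1}2$. The left side cannot be positive-definite on a complex subspace of dimension greater than $\ell-1$. Hence $\binom{\ell-1}2\le\ell-1$, so $\ell\le4$ and $n\le8$.
\end{proof}

\begin{theorem}\label{thm:iff}
The least area $a_n$ equals $L_n$ if and only if $n\in\{2,3,4,7,8\}$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:div}. Conversely, if $a_n=L_n$, the smooth part of the boundary of a minimizing half is nonempty, and Lemmas~\ref{lem:equality} and~\ref{lem:rigid} apply.
\end{proof}

\section{Numerical Examples}

Table~\ref{tab:values} evaluates the preceding formulas. Where $a_n$ is not known exactly, the interval is $(L_n,\kappa_d/\sqrt{8\pi}\,]$, rounded outward.

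\begin{table}[h]
\caption{Area of the exceptional set per unit volume}\label{tab:values}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c}
$n$ & least area $a_n$ & half-turns\\\hline
2 & $1/(2\pi)\approx0.159$ & $0.159$\\
3 & $1/\pi\approx0.318$ & $0.318$\\
4 & $\sqrt2/\pi\approx0.450$ & $0.477$\\
5 & $(0.600,\ 0.616]$ & $0.637$\\
6 & $(0.735,\ 0.760]$ & $0.796$\\
7 & $8\sqrt3/(5\pi)\approx0.882$ & $0.955$\\
8 & $16/(5\pi)\approx1.019$ & $1.114$\\
9 & $(1.164,\ 1.189]$ & $1.273$\\
10 & $(1.301,\ 1.331]$ & $1.432$
\end{tabular}
\end{table}

The first improved strategy, for $n=4$, is easy to describe. Write the initial error as the map $v\mapsto pv\bar r$ of the quaternions, where $p$ and $r$ are unit quaternions determined up to a common sign. The conjugacy class strategy chooses the sign so that $\operatorname{Re}p+\operatorname{Re}r>0$. The optimal strategy chooses it so that $\operatorname{Re}p>0$, and ignores $r$.

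In terms of the two rotation angles, signed according to a suitable orientation so that $|\theta_2|\le\theta_1<\pi$, the optimal strategy takes the shortest rotation when $\theta_1+\theta_2<\pi$, and the other homotopy class when $\theta_1+\theta_2>\pi$. For example, it treats the error $(0.8\pi,0.6\pi)$ as $(-1.2\pi,0.6\pi)$. The smaller exceptional set is thus paid for with some longer maneuvers.

\section{Conclusions}

We have measured the topological obstruction on $\SO(n)$ by the least area of the set of initial attitudes at which a tracking strategy fails or is discontinuous. Shifted references attain this least area with a torque that is continuous in time. Placing the discontinuity on the half-turns is optimal in the plane and in three dimensions, and in no higher dimension. The optimum has been found exactly in the five dimensions associated with the complex numbers, the quaternions and the octonions, and within an additive error of $0.071$ in all others.

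The exact values for $n=5$, $n=6$ and $n\ge9$ remain open, as does the term of order one in $a_n$ as $n\to\infty$. The same question can be asked on Grassmannians and on projective unitary groups.

\end{document}
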